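# Symbolic Causal Inference via Colourings: Optimal Exponents for Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect that is identifiable in principle may still be expensive to compute from a model of the observational distribution. For probabilistic circuits with suitable determinism, polynomial algorithms are known for particular formulae, including backdoor and frontdoor adjustment. We extend the backdoor and frontdoor results to arbitrary causal diagrams and sets of treatments, and determine the optimal exponents. To each query we attach a *conflict graph* $H$. If $H$ has a loop, exact inference can be #P-hard. If it has none, a circuit for the interventional distribution can be computed from the observational circuit $C$ in time $O(|C|^{\chi(H)})$, where $\chi$ is the chromatic number. For strongly deterministic circuits on right-linear vtrees, a different algorithm lowers the exponent to the fractional chromatic number $\chi_f(H)$. Both exponents are optimal for every loopless $H$. The lower bounds are unconditional and hold even when the output circuit is neither structured nor deterministic.

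## 1 Introduction

Causal inference asks what would happen to outcomes $Y$ if treatments $X$ were set by intervention. A causal diagram records which variables may affect one another and which may share hidden causes. When the effect is identifiable, the diagram yields a formula for the interventional distribution $p_X(Y)$ in terms of the observational distribution $p$ [17]. Two standard examples are

$$\text{backdoor: } \sum_{Z}p(Z)\,p(Y|X,Z),\qquad \text{frontdoor: } \sum_{Z}p(Z|X)\sum_{X'}p(X')\,p(Y|X',Z).$$

In high dimensions these sums have exponentially many terms, so their cost depends on how $p$ is represented. Wang and Kwiatkowska [22] studied representations by a probabilistic circuit $C$. They showed that backdoor adjustment is #P-hard in general. Their main positive result (Theorem 2 of [22]) computes the two formulae in time $O(|C|^2)$ and $O(|C|^3)$ when $C$ is strongly deterministic and its vtree is aligned with the query. In both cases the output is a circuit for $p_X(Y)$. They left broader classes of formulae to future work.

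In this paper we show that the exponent is governed by a colouring problem. The variables fall into confounded components, and two components conflict if a treatment in one has a child in the other. Components that do not conflict can share a single copy of $C$. This gives time $O(|C|^{\chi(H)})$ for every query whose conflict graph $H$ is loopless, whatever the treewidth or in-degree of the diagram. The backdoor and frontdoor queries both have a single edge as their conflict graph.

For strongly deterministic circuits on right-linear vtrees one can do better. We run minimized automata for all components together and show that few of their joint states are reachable. The exponent drops to $\chi_f(H)$. We then prove matching lower bounds in both settings. For example, if $H$ is a five-cycle, the optimal exponent is $3$ on general vtrees and $5/2$ on right-linear ones.

**Related Work** Wang and Kwiatkowska [23] replaced strong determinism by marginal determinism and also treated a napkin formula. To our knowledge, the best previous bounds are those of Wang, Mauá, Van den Broeck and Choi [24]. They compute the frontdoor formula in quadratic time, and the backdoor formula in linear time under an extra determinism condition. Their key observation is that circuits with matching supports can be multiplied in linear time. Our Proposition 1 is a form of this observation and of the conditional circuit of [22]. These papers analyse one pipeline at a time and give upper bounds on its exponent.

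The identification step uses the c-factors of Tian and Pearl [20], and we claim no new identifiability result. Other complexity bounds for causal effects depend on width parameters of the diagram or the estimand [7, 8, 19]. Our fractional bound uses Shearer's inequality [6], as Atserias, Grohe and Marx did for database joins [2]. The lower bounds draw on rectangle covers [4], linear codes [9], lifting [11] and unambiguous DNFs [3, 10]. Our contributions are the conflict-graph bound, the fractional algorithm, and the optimality of both.

## 2 Preliminaries

Let $V=\{V_1,V_2,\dots\}$ be a finite set of variables with domains of bounded size. A probabilistic circuit [5] is a rooted DAG of univariate leaves, binary products and weighted sums, with nonnegative parameters. Its size $|C|$ is its number of edges, and the *scope* of a node is the set of variables below it. All our circuits are *decomposable* (the children of a product have disjoint scopes) and *smooth* (the children of a sum have equal scopes). Sums over a single variable are absorbed into leaves. Running times of our algorithms count arithmetic operations and comparisons.

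A *vtree* $\mathcal T$ is a binary tree whose leaves are the variables. A circuit *respects* $\mathcal T$ if each product splits its scope as some node of $\mathcal T$ does. We use two known operations, both of which preserve the vtree [18, 21, 22].

- Variables can be summed out or instantiated in time $O(|C|)$, by replacing their leaves with constant leaves.
- Two circuits that respect $\mathcal T$ can be multiplied in time $O(|C_1||C_2|)$.

For $W\subseteq V$, a circuit is *$W$-deterministic* if each sum node whose scope meets $W$ has, for every instantiation $w$, at most one child with nonzero marginal at $w$. A circuit that respects $\mathcal T$ is *strongly deterministic* if each sum node has this property with respect to the left part of its own scope. PSDDs [13] are the standard example.

Follow right children from the root of $\mathcal T$, and list the scopes of the left subtrees passed on the way. The unions of initial segments of this list form the family $\mathcal Q(\mathcal T)$. A strongly deterministic circuit is $W$-deterministic for every $W\in\mathcal Q(\mathcal T)$ [22, Lemma 2].

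We call a circuit *ordered* if it is strongly deterministic and its vtree is right-linear, that is, every left child is a leaf. A layered deterministic weighted automaton with $s$ states gives an ordered circuit of size $O(s)$, with one node for each state.

A causal diagram $G$ on $V$ has acyclic directed edges and bidirected edges. A model for $G$ consists of independent latent variables $U$ and conditional distributions $P_j(v_j\mid \mathrm{pa}_j,U)$. Two variables may read a common latent only if a bidirected edge joins them. The *c-factor* of $A\subseteq V$ is

$$Q[A]=\mathbb E_U\prod_{V_j\in A}P_j(v_j\mid \mathrm{pa}_j,U).$$

The observational distribution is $p=Q[V]$, and $p_X(V\setminus X)=Q[V\setminus X]$. As is usual for identification, **we assume that $p$ is strictly positive**. A set is *ancestral* if it contains the parents of all its members.

For a loopless graph $H$, the fractional chromatic number $\chi_f(H)$ is the least total weight of a nonnegative weighting of independent sets that covers every vertex with weight at least one. By linear programming duality, there are rational $\omega_u\ge0$ with

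$$\sum_u\omega_u=\chi_f(H),\qquad \sum_{u\in I}\omega_u\le1\ \text{ for every independent set } I.\tag{1}$$

We write $k$ for the number of vertices of $H$.

## 3 Tractability of General Causal Queries

An *instance* consists of:

- a diagram $G$ and disjoint sets $X,Y\subseteq V$ with $Y\neq\emptyset$;
- a chain $\emptyset=W_0\subset W_1\subset\dots\subset W_r=V$ of ancestral sets;
- a circuit $C$ that computes the observational distribution of a model for $G$, respects a vtree, and is $W_i$-deterministic for $0<i<r$.

The chain records the determinism that is available, and may be trivial. For a strongly deterministic circuit one can take all ancestral members of $\mathcal Q(\mathcal T)$.

We call $B_i=W_i\setminus W_{i-1}$ a *block*. Let $D$ consist of $Y$ and all variables with a directed path to $Y$ that avoids $X$. Every parent of a variable in $D$ lies in $D\cup X$.

**Definition 1** (Conflict Graph). *Join two variables if they share a block or a bidirected edge, and call the resulting connected classes* components. *The vertices of the conflict graph $H$ are the components that meet $D$. Two distinct vertices are adjacent if a treatment in one has a child in the other. A vertex $S$ has a loop if a treatment in $S$ has a child in $S\cap D$.*

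For backdoor adjustment with the trivial chain, $H$ is a single vertex with a loop. This is the case shown to be hard in [22]. The same obstacle arises in every graph with a loop, even for ordered circuits.

**Theorem 1.** *Let $H$ be any fixed graph with a loop. Over identifiable instances with conflict graph $H$, computing $p_x(y)$ is #P-hard, and approximating it within any constant factor is NP-hard. This holds even if $C$ is ordered, its variable order is topological, and the chain contains every prefix of that order.*

A polynomial bound in terms of $H$ therefore has to exclude loops, unless P = NP. We show next that nothing else has to be excluded.

## 4 Symbolic Causal Inference via Colourings

We add one primitive to marginalization and multiplication. It extracts any number of block conditionals at once.

**Definition 2** (Kernel). *For a union of blocks $A$, let $\mathtt{KER}(C;A)=\prod_{B_i\subseteq A}p(B_i|W_{i-1})$.*

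**Tractable Kernels** Determinism ties each parameter of $C$ to the conditional of one block. We can therefore remove a conditional by neutralizing its parameters.

**Proposition 1** (Tractable Kernels). *A circuit for $\mathtt{KER}(C;A)$, with the same underlying graph as $C$, can be computed in time $O(|C|)$.*

One kernel suffices for a whole independent set of components.

**Proposition 2** (Colouring Formula). *Suppose $H$ is loopless. Let $A_1,\dots,A_c$ be the unions of the colour classes of a proper colouring. Then*

$$p_X(Y)=\sum_{D\setminus Y}\ \prod_{t=1}^c\ \sum_{A_t\setminus D}\mathtt{KER}(C;A_t),\tag{2}$$

*and each of the $c$ factors depends only on $D\cup X$.*

**Fractional Products** An ordered circuit is an automaton that reads the variables in turn. For each component, we merge the states that agree on all future conditionals of that component. We then run the $k$ reduced automata together. For an independent set of components, one state of $C$ determines all their current states. The set of reachable state tuples thus has a small projection on every independent set, and Shearer's inequality bounds its size. Together with Propositions 1 and 2, this gives our main result.

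**Theorem 2** (Tractable Causal Inference). *Suppose an instance has a loopless conflict graph $H$. Then a circuit for $p_X(Y)$ that respects the vtree of $C$ can be computed exactly:*

*(a) in time $O(|C|^{\chi(H)})$, given an optimal colouring, with a constant that depends only on $\chi(H)$ and the domain bound;*

*(b) in time $O(k\,|C|^{\chi_f(H)})$ if $C$ is ordered. This algorithm needs no colouring, and its constant depends only on the domain bound.*

To recover the classical formulae, let $R=V\setminus(X\cup Z)$, and give each of $X$, $Z$ and $R$ all internal forward edges. For the backdoor formula, add $Z\to X$ and $X\cup Z\to R$. For the frontdoor formula, add $X\to Z\to R$ and a latent shared by $X\cup R$. Every positive distribution has a model for either diagram; in the second case the latent is a copy of $X$.

| Query | Interior of the chain | Conflict graph | Exponent |
|---|---|---|---|
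| Backdoor | $Z,\ X\cup Z$ | no edges | 1 |
| Backdoor | $X\cup Z$ | one edge | 2 |
| Frontdoor | $X,\ X\cup Z$ | one edge | 2 |
| Any loopless query with all treatments in one component | any | star and isolated vertices | at most 2 |
| Any loopless query | any | maximum degree $\Delta$ | at most $\Delta+1$ |

For positive distributions, the first three rows contain Theorem 2 of [22] and the three bounds of [24]. With one colour no multiplication occurs, so the first row needs no vtree. (The frontdoor statement in [22] asks for $Z\in\mathcal Q(\mathcal T)$, whereas its proof and [24] use $X$. We follow the latter.) The fourth row includes frontdoor adjustment over any number of time steps, for a circuit ordered in time.

**Optimality** Neither exponent can be improved for any conflict graph.

**Theorem 3** (Optimal Exponents). *Let $H$ be any loopless graph with at least one vertex, and let $\varepsilon>0$.*

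*(a) There are instances with conflict graph $H$ and arbitrarily large strongly deterministic $C$ for which every circuit computing $p_X(Y)$ has size at least $|C|^{\chi(H)-\varepsilon}$.*

*(b) There are such instances with $C$ ordered for which the size is at least $|C|^{\chi_f(H)-\varepsilon}$.*

*Both bounds hold for a single fixed value of $X$. They apply to every smooth decomposable output circuit with nonnegative parameters, whether or not it respects a vtree.*

We close the section with two remarks. First, the shape of the vtree can change the exponent by an arbitrary amount, since Kneser graphs can have $\chi_f<2+\varepsilon$ and arbitrarily large $\chi$ [14].

Second, Theorem 3 concerns the task solved in [22, 24], which is to produce a circuit. For the easier task of computing one probability we have a conditional bound.

**Proposition 3** (Single Probabilities). *Let $H$ be loopless with at least one edge. Suppose $p_x(y)$ can be computed for ordered instances with conflict graph $H$ and $b$-bit parameters in $|C|^{\chi_f(H)-\varepsilon}\,\mathrm{poly}(|V|,b)$ bit operations, for some $\varepsilon>0$. Then, for some $\varepsilon'>0$, CNF satisfiability with $n$ variables and $m$ clauses of unrestricted width is decidable in time $2^{(1-\varepsilon')n}\mathrm{poly}(n,m)$.*

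The existence of such a satisfiability algorithm is reported to remain open after the recent refutations of ETH, which concern bounded clause width [15].

## 5 Conclusion

The tractability of backdoor and frontdoor adjustment extends to every query with a loopless conflict graph. The optimal exponent for constructing the interventional circuit is the chromatic number of that graph, and for ordered circuits it is the fractional chromatic number. These exponents are worst-case over all instances with a given conflict graph. An individual diagram may be easier, even when its conflict graph has a loop. It remains open whether a single probability can be computed on general vtrees with an exponent below $\chi(H)$ when $\chi_f(H)<\chi(H)$.

## A Proofs

A *proof tree* of a circuit starts at the root and takes one child of each sum and both children of each product that it reaches. Its value is the product of its weights and leaf values. The circuit computes the sum of the values of its proof trees.

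Our algorithms first normalize $C$ in one bottom-up pass. They delete zero weights and identically zero nodes, and rescale so that each node is a distribution on its scope. This preserves all the structural assumptions.

### A.1 Proof of Theorem 1

Take a 3-CNF with $n$ variables and $m=2^\ell\ge2$ clauses.

*The diagram.* For each vertex $u$ of $H$, create an outcome $Y_u$ and a variable $R_u$ with $R_u\leftrightarrow Y_u$. Orient the edges of $H$ arbitrarily. For each edge or loop $(u,u')$, create a treatment $X_{uu'}$ with $X_{uu'}\to Y_{u'}$ and $X_{uu'}\leftrightarrow R_u$.

Fix a looped vertex $o$. Add bits $Z_1,\dots,Z_n$, with $Z_i\to X_{oo}$, $Z_i\to Y_o$ and $Z_i\leftrightarrow R_o$. Replace $R_o$ by $\ell$ bits that form a bidirected clique and inherit its edges.

List the $R$ variables first, then $Z$, then the treatments, then the outcomes. This order is topological. With all prefixes in the chain, the conflict graph is $H$. The $R$ variables have no children, and deleting them removes all bidirected edges. The effect is therefore identifiable.

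*The distribution.* All variables other than $R_o,Z,X_{oo},Y_o$ are independent fair bits. Let $R_o$ and $Z$ be independent and uniform, and put $\delta=4^{-n}/(8m)$. Given $R_o$ and $Z$, the pair $(X_{oo},Y_o)$ equals:

- $(1,1)$ with probability $\delta$;
- $(1,0)$ with probability $1/2$ if $Z$ violates clause $R_o$, and with probability $\delta^2$ otherwise;
- $(0,0)$ or $(0,1)$ with equal shares of the remaining probability.

This distribution is positive. An automaton that remembers $R_o$ and whether its clause has been satisfied gives an ordered circuit of size $O(mn)$.

The distribution also has a model for the diagram. Generate $Z$, then $X_{oo}$ given $Z$, then $Y_o$ given both, using a separate latent for each variable. The bits of $R_o$ read these latents and recover $(Z,X_{oo},Y_o)$. They use one further latent to sample from their joint conditional distribution.

*The reduction.* If $z$ satisfies the formula, then $p(Y_o=1\mid X_{oo}=1,z)=1/(1+\delta)$. Otherwise this probability is at most $2m\delta$. By adjustment for $Z$, the probability of $Y_o=1$ after setting all treatments to $1$ is within $4^{-n}/4$ of $2^{-n}\cdot\#\mathrm{SAT}$. The probability that all outcomes equal $1$ is $2^{1-k}$ times this number. Rounding recovers the count. The values in the satisfiable and unsatisfiable cases differ by a factor of at least $2^n$. ∎

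### A.2 Proof of Proposition 1

Define the *level* of a node as the least $i$ such that its scope meets $W_i$. Levels do not decrease along edges, and the children of a sum have the same level as the sum.

For $0\le i<r$, let $C_i$ be obtained by replacing all nodes of level greater than $i$ with the constant $1$. By normalization, each remaining node computes its marginal on $W_i$. In particular, $C_i$ computes $p(W_i)$.

Fix an instantiation $v$. By $W_i$-determinism and positivity, $C_i$ has exactly one proof tree $t_i$ with nonzero value at $v$. Truncating $t_i$ at the nodes of level $i$ gives a nonzero proof tree of $C_{i-1}$, which must be $t_{i-1}$. Thus, for $0<i<r$, the ratio $p(w_i)/p(w_{i-1})$ is the product of the level-$i$ weights and leaf values in $t_{r-1}$. Likewise, $p(v)/p(w_{r-1})$ is the product of the values of the level-$r$ nodes at which $t_{r-1}$ was truncated.

For each block $B_i\not\subseteq A$, modify $C$ as follows.

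- If $i<r$, set the weights of level-$i$ sums to $1$, and replace each level-$i$ leaf by the indicator of its support.
- If $i=r$, replace each level-$r$ leaf by the constant $1$. Since the weights are normalized, every level-$r$ node becomes $1$.

After these changes, $t_{r-1}$ is still the only nonzero proof tree truncated at level $r$. The factors of blocks outside $A$ have become $1$, and the other factors are unchanged. ∎

### A.3 Proof of Proposition 2

We use three standard properties of c-factors [20].

- **(F1)** $Q[A]$ depends only on $A\cup\mathrm{pa}(A)$.
- **(F2)** If $A$ and $A'$ are disjoint and no bidirected edge joins them, then $Q[A\cup A']=Q[A]Q[A']$.
- **(F3)** If $A'\subseteq A$ and no member of $A\setminus A'$ is a parent of a member of $A'$, then $\sum_{A\setminus A'}Q[A]=Q[A']$.

The first is immediate, and the second follows from the independence of the latents. For the third, sum out the variables in reverse topological order inside the expectation.

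By (F3) and (F2), $p(W_i)=\prod_SQ[S\cap W_i]$, where $S$ ranges over all components. All these factors are positive. If $B_i\subseteq S$, only the factor of $S$ changes between $i-1$ and $i$, so

$$p(B_i|W_{i-1})=\frac{Q[S\cap W_i]}{Q[S\cap W_{i-1}]}.\tag{3}$$

Telescoping and (F2) give $\mathtt{KER}(C;A)=Q[A]$ for every union of components $A$.

Suppose a member of $A_t\setminus D$ were a parent of a member of $A_t\cap D$. It would be a treatment, and would produce a loop or an edge inside the colour class. Hence (F3) applies, and the $t$-th factor in (2) is $Q[A_t\cap D]$. By (F1), it depends only on $D\cup X$. By (F2), the product of the factors is $Q[D]$. Finally, (F3) applied to $D\subseteq V\setminus X$ gives $p_X(D)=Q[D]$. ∎

### A.4 Proof of Theorem 2

*Part (a).* By Proposition 1 and marginalization, each factor of (2) has a circuit that respects the vtree of $C$ and can be built in time $O(|C|)$. Multiply the $\chi(H)$ circuits. Then sum out $D\setminus Y$ and instantiate the variables outside $D\cup X$ arbitrarily.

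*Part (b).* If $H$ has no edges, use part (a). We may therefore assume $\chi_f(H)\ge2$. Number the variables $V_1,\dots,V_n$ in vtree order.

For this part we only need the following property:

$$\text{if } V_j\in S,\text{ then } p(v_j|v_{<j})\text{ depends only on }S\cup\mathrm{pa}(S),\quad\text{and}\quad Q[S]=\prod_{V_j\in S}p(v_j|v_{<j}).\tag{4}$$

To verify it, use the levels of A.2. The factor $p(v_j|v_{<j})$ is the value of the leaf on $V_j$ times the weights of the sums with scope $\{V_j,\dots,V_n\}$, in the unique nonzero proof tree of $v$. Suppose $V_j\in B_i$. If these sums have level $i$, the whole factor belongs to level $i$. If the chain consists of prefixes of the order, this holds for every $j$, and the blocks are intervals. Each $p(v_j|v_{<j})$ is then a ratio of partial sums of $p(B_i|W_{i-1})$ over variables in $B_i$. So (4) follows from (3) and (F1).

A general chain can be reduced to this case, and we do so at the end of the proof. For now, assume that the chain consists of prefixes.

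**Step 1: the automaton.** Let $g$ be a node with scope $\{V_{j+1},\dots,V_n\}$, and let $b$ be a value of $V_{j+1}$ with nonzero marginal under $g$. Then $g(b,\cdot)=\pi(g,b)\,g'$ for a single node $g'$ on the remaining variables, or for a terminal $g'=1$ if none remain. This is immediate for products and leaves. For a sum it follows by induction, since only one child is nonzero at $b$.

One pass computes all these transitions. Keep the states reachable from the root. The state reached by a prefix $a$ computes $p(\cdot|a)$, and its transition weights are $p(b|a)$. If $N_j$ is the number of states after $j$ variables, then $N_j\le|C|$ and $\sum_jN_j=O(|C|)$.

**Step 2: a quotient for each component.** Let $S$ be a vertex of $H$. Call two prefixes of length $j$ *$S$-equivalent* if, under every common continuation, they give the same conditional $p(v_l|v_{<l})$ for every $l>j$ with $V_l\in S$. Write $[a]_S$ for the class of $a$. It has two properties:

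1. It is determined by the state that $a$ reaches.
2. By (4), it is determined by the restriction of $a$ to $S\cup\mathrm{pa}(S)$.

Two states are $S$-equivalent exactly when their successors under every value are equivalent and, if $V_{j+1}\in S$, their transition weights agree. Sort all the weights once, and then compute the classes backwards, one layer at a time, by radix sort. This takes total time $O(|C|\log|C|+k|C|)$. A class and a next value determine the next class. If the next variable lies in $S$, they also determine its conditional probability.

**Step 3: a joint formula.** Let $A$ be the union of the vertices of $H$. From now on, $v$ ranges over instantiations with fixed default values outside $A$. Let $x$ be a separate instantiation of $X$. For any set $E$, let $\sigma_E(v,x)$ agree with $x$ on $X\setminus E$ and with $v$ elsewhere. We claim that

$$p_x(v_D)=\sum_{v_{A\setminus D}}\ \prod_{S\in V(H)}Q[S]\big(\sigma_S(v,x)\big).\tag{5}$$

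Different components read disjoint sets of latents. The product is therefore a single expectation of a product with one factor $P_j$ for each $V_j\in A$.

If $V_j\in D\cap S$, its parents lie in $D\cup(X\setminus S)$, because $S$ has no loop. Its factor is evaluated at $(v_D,x)$ and does not involve $v_{A\setminus D}$. If $V_j\in A\setminus D$, its factor is a distribution in $v_j$, and otherwise involves $v$ only at parents of $V_j$. Summing in reverse topological order removes all factors of the second kind. What remains is $Q[D]$ at $(v_D,x)$, which proves (5).

**Step 4: counting joint states.** Let $T_j$ be the set of tuples

$$\Big(\big[\sigma_S(v,x)_{\le j}\big]_S\Big)_{S\in V(H)}$$

as $v$ and $x$ vary. Let $I$ be an independent set, let $E$ be its union, and take $S\in I$. The instantiations $\sigma_S(v,x)$ and $\sigma_E(v,x)$ differ only at treatments in other members of $I$. These treatments are outside $S$. They are not parents of members of $S$, since $I$ is independent. By property 2,

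$$\big[\sigma_S(v,x)_{\le j}\big]_S=\big[\sigma_E(v,x)_{\le j}\big]_S\qquad\text{for all }S\in I.$$

By property 1, the one state reached by $\sigma_E(v,x)_{\le j}$ determines all these classes. The projection $T_j|_I$ therefore has at most $N_j$ elements.

Shearer's inequality, in its fractional form [2, 6], states that $|T|\le\prod_I\big|T|_I\big|^{w_I}$ for a finite set of tuples $T$, whenever the weights $w_I\ge0$ cover each coordinate with total weight at least one. An optimal fractional colouring gives $|T_j|\le N_j^{\chi_f(H)}$. Hence

$$\sum_j|T_j|\le |C|^{\chi_f(H)-1}\sum_jN_j=O\big(|C|^{\chi_f(H)}\big).$$

**Step 5: the output.** Generate the sets $T_j$ forwards. A tuple in $T_{j-1}$ has one transition for each allowed value $v_j$, or for each allowed pair $(v_j,x_j)$ if $V_j\in X$. There are boundedly many such transitions. Radix sort removes duplicate successors, so the total time is $O(k|C|^{\chi_f(H)})$.

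Create a sum node for each tuple, with one child for each transition. If $V_j$ belongs to a vertex $S$, the weight is the conditional probability of $v_j$ given by coordinate $S$ of the tuple. Otherwise the weight is $1$. The child is the product of the successor's node and a leaf on $V_j$. This leaf is $\mathbb 1[V_j=v_j]$ if $V_j\in Y$, it is $\mathbb 1[V_j=x_j]$ if $V_j\in X$, and it is the constant $1$ otherwise. In the last layer the child is just the leaf. By (4) and (5), the root computes $p_X(Y)$.

**General chains.** It remains to treat a chain that does not consist of prefixes. Suppose that $V_j\notin W$ for some chain member $W$ that contains a later variable. We show that the automaton can be reordered without increasing its size bound.

Fix a state $g$ just before $V_j$. By positivity, every value $b$ has a successor $g_b$, and each $g_b$ is strictly positive. Suppose two values of $b$ took different children at a sum node on the way from $g$ to their successors. Both children would then have positive marginals at every instantiation of $W$, contradicting $W$-determinism. So all values of $V_j$ lead to the same successor. Call such a variable *inert*.

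Every variable that precedes a member of an earlier block is thus inert. The other variables appear in nondecreasing block order. An inert variable occurs in no conditional $p(v_l|v_{<l})$ with $l>j$. Consequently, if $V_l\in B_i$, then $p(v_l|v_{<l})$ depends only on $W_i$: any earlier variable outside $W_i$ is inert.

Summing out $V\setminus W_i$ in reverse order now gives $p(W_i)=\prod_{V_l\in W_i}p(v_l|v_{<l})$, and hence

$$p(B_i|W_{i-1})=\prod_{V_l\in B_i}p(v_l|v_{<l}).$$

Summing this identity over the variables of $B_i$ in reverse order shows that each factor is again a ratio of partial sums of $p(B_i|W_{i-1})$. So (4) already holds in the original order, and no reordering has to be carried out. Steps 1–5 apply unchanged. ∎

### A.5 Proof of Theorem 3

We describe a family of causal models, reduce the lower bound to a question about decision trees, and then construct the required functions. Constants may depend on $H$ and on the cell system defined below.

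**The causal models.** Let $Z=(Z_1,\dots,Z_L)$ have $M$ instantiations. Suppose we are given a Boolean function $f_u(z)$ for each vertex $u$ of $H$. Create a binary treatment $X_u$ and a binary variable $Y_u$. The diagram has edges $X_u\leftrightarrow Y_u$ and $Z_i\to Y_u$, and an edge $X_{u'}\to Y_u$ for every neighbour $u'$ of $u$. It also has edges $Z_i\leftrightarrow Y_o$ for one fixed vertex $o$.

List the treatments first, then $Z$, then the $Y_u$. The outcome set is $Z\cup\{Y_u\}_u$. Every variable outside $Z$ is its own block, and $Z$ is either one block or split into singletons. In both cases the components are the pairs $\{X_u,Y_u\}$, with $Z$ added to that of $o$. The conflict graph is $H$.

Let $X_u=U_u$ for independent latent fair bits $U_u$, let $Z$ be uniform, and put $\delta=4^{-k}M^{-2}$. The variable $Y_u$ equals $1$ with probability $1/2$ if $U_u=1$, all neighbouring treatments are $0$, and $f_u(Z)=1$. Otherwise it equals $1$ with probability $\delta$. The observational distribution is positive.

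Given an observed value $x$, only the functions $f_u$ with $u$ in

$$I(x)=\{u: x_u=1\text{ and }x_{u'}=0\text{ for all neighbours }u'\}$$

affect the distribution, and $I(x)$ is independent. Under the intervention $X=0$, all the functions matter. Let $F(z)=M\cdot p_0(z,\ Y_u=1\text{ for all }u)$. This is a product with one factor for each $u$, equal to $1/4+\delta/2$ if $f_u(z)=1$ and to $\delta$ otherwise. Hence

$$F(z)\ge4^{-k}\ \text{ if all }f_u(z)=1,\qquad F(z)\le\delta\ \text{ otherwise}.\tag{6}$$

**Definition 3** (Cell System). *A cell system for $H$ consists of $n$ cells, a finite label set $\Lambda$ that contains a label* blank, *and functions $\varphi_u:\Lambda^n\to\{0,1\}$ that all equal $1$ on the all-blank labelling.*

- *It has* resistance $h$ *if, for every set of fewer than $h$ cells, some labelling is blank on that set and makes some $\varphi_u$ zero.*
- *It has* depth $d$ *if, for every independent set $I$, a decision tree that queries at most $d$ cells on each path computes $(\varphi_u)_{u\in I}$.*
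- *It is* oblivious *if each of these trees queries a fixed set of cells.*

**Lemma 1.** *Suppose $H$ has a cell system with resistance $h$ and depth $d$. For every large integer $\rho$, with $q=5^\rho$, there is an instance with conflict graph $H$ and a strongly deterministic circuit $C$ such that $\rho\le|C|=O(\rho q^d)$. Every circuit for its interventional distribution at $X=0$ has size $\Omega(q^h/\rho^{8n})$. If the system is oblivious, $C$ can be ordered.*

The proof uses a linear code to handle all partitions of the variables, as in [9]. It then uses a density argument of the kind found in lifting theorems [11].

*Proof.* **The code.** Put $L=50n\rho$. There is a matrix $A\in\mathbb F_5^{n\rho\times L}$ in which every set of at least $L/3$ columns has rank $n\rho$. To see this, choose $A$ uniformly. By Hoeffding's inequality, a fixed nontrivial combination of rows has at least $L/3$ zeros with probability at most $e^{-2L(2/15)^2}=e^{-16n\rho/9}$. There are fewer than $5^{n\rho}$ such combinations, and $\ln5<16/9$.

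For $z\in\mathbb F_5^L$, split $Az$ into $n$ vectors $(Az)_c\in\mathbb F_5^\rho$, one for each cell $c$.

**The labelling maps.** For some $m=O(\rho)$, there are maps $\gamma_c:\mathbb F_5^\rho\to\Lambda$ with the following properties.

- **(G1)** Each $\gamma_c$ is blank on at least a $1/(2|\Lambda|)$ fraction of its domain.
- **(G2)** Let $E$ be a set of cells and let $a^1,\dots,a^m,b^1,\dots,b^m\in(\mathbb F_5^\rho)^n$. Suppose that, for each $c\in E$, the $m^2$ sums $a^i_c+b^j_c$ are distinct. Then every labelling of $E$ equals $(\gamma_c(a_c^i+b_c^j))_{c\in E}$ for some $i,j$.

Choose the maps independently and uniformly. Property (G1) holds with probability tending to one. In (G2), the $m^2$ labellings are independent and uniform. A union bound shows that (G2) fails with probability at most

$$(|\Lambda|+1)^n\,q^{2mn}\exp(-m^2|\Lambda|^{-n}).$$

This tends to zero when $m=K\rho$ for a large enough constant $K$.

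Give cell $c$ the label $\gamma_c((Az)_c)$, and let $f_u(z)$ be the value of $\varphi_u$ on this labelling. Use these functions in the causal model above.

**The input circuit.** An automaton with at most $q^d$ states per layer can read $z$ and find the labels of any $d$ fixed cells, by storing partial sums. In the oblivious case, read $x$, run this automaton for the cells needed by $I(x)$, and then generate the $Y_u$. This gives an ordered circuit of size $O(Lq^d)$.

In the general case, modify the vtree so that $Z$ forms a single left subtree, itself right-linear, between the treatments and the $Y_u$. After branching on $x$, use a sum node with one child of weight $1/M$ for each leaf of the decision tree for $I(x)$. The child is the product of two circuits. One is the indicator that $z$ reaches this leaf. The other is the product distribution of the $Y_u$ that the leaf determines.

Each indicator depends on at most $d$ fixed cells, so it has an ordered circuit of size $O(Lq^d)$. The indicators have disjoint supports, so the sum is strongly deterministic. The number of decision-tree leaves is constant. Thus $|C|=O(\rho q^d)$ in both cases, and $|C|\ge\rho$ because $C$ has at least $L$ leaves.

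**Decomposing the output.** Take any circuit for the interventional distribution at $X=0$, and let $s$ be its number of nodes. Instantiating the $Y_u$ and rescaling gives a circuit for $F$. We use the standard decomposition (compare [4])

$$F(z)=\sum_{t=1}^{s}g_t(z_{T_t})\,g'_t(z_{\bar T_t}),\qquad g_t,g'_t\ge0,\quad L/3\le|T_t|\le2L/3.\tag{7}$$

To obtain it, descend each proof tree, taking at each product the child with more $Z$ variables and breaking ties in a fixed way. Stop at the first node with at most $2L/3$ of these variables. That node has more than $L/3$ of them. The stopping rule does not depend on the choices below the node. The trees that stop at a given node therefore sum to its function times a nonnegative function of the other variables. This proves (7).

If $s\ge M$ we are done, because $M\ge q^n\ge q^h$. So assume $s<M$. Call $z$ *blank* if all its cells are blank, and let $\mu$ be the uniform measure. Since $Az$ is uniform, (G1) shows that the blank inputs have measure at least $(2|\Lambda|)^{-n}$. By (6), at each blank input some term of (7) is at least $4^{-k}/s>\delta$.

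**Each term covers little.** Fix a term $g(z_T)g'(z_{\bar T})$. Let $B$ be the set of blank inputs at which it exceeds $\delta$, and suppose $B$ is nonempty. Write

$$Az=a(z)+b(z),\qquad a(z)=A_Tz_T,\quad b(z)=A_{\bar T}z_{\bar T}.$$

Both submatrices have full row rank. Under $\mu$, the $2n$ coordinates $a_c,b_c\in\mathbb F_5^\rho$ are therefore independent and uniform.

Put $\eta=1/(2n(2m)^4)$. For an assignment $\Psi$ to some of these coordinates, let $B_\Psi$ be the part of $B$ consistent with it. Choose $\Psi$ of maximum size subject to $\mu(B_\Psi)\ge\eta^{|\Psi|}\mu(B)$. By maximality, each unassigned coordinate takes each value with probability less than $\eta$ on $B_\Psi$.

We claim that $|\Psi|\ge h$. Suppose not. Call a cell *free* if $\Psi$ assigns neither of its coordinates. Fewer than $h$ cells are not free.

Draw $z^1,\dots,z^{2m}$ independently and uniformly from $B_\Psi$. Consider a free cell $c$ and index pairs $(i,j)\ne(i',j')$ with $\{i,i'\}\cap\{j,j'\}=\emptyset$. The equality

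$$a_c(z^i)+b_c(z^j)=a_c(z^{i'})+b_c(z^{j'})$$

has probability at most $\eta$, because some sample occurs in it exactly once. By a union bound, there is a draw for which no such equality holds. Fix this draw, and renumber it so that $g(z^1_T)\ge\dots\ge g(z^{2m}_T)$.

For $i\le m<j$, form the hybrid input $z^{ij}=(z^i_T,z^j_{\bar T})$. Then

$$F(z^{ij})\ge g(z^i_T)g'(z^j_{\bar T})\ge g(z^j_T)g'(z^j_{\bar T})>\delta.\tag{8}$$

Every cell that is not free is blank in every hybrid. Indeed, if $\Psi$ assigns $a_c$, then $(Az^{ij})_c=(Az^j)_c$. If it assigns $b_c$, then $(Az^{ij})_c=(Az^i)_c$. By (G2), the hybrids realize every labelling of the free cells. By resistance, some hybrid therefore has some $f_u=0$. This contradicts (6) and (8), and proves the claim.

It follows that $\mu(B)\le\eta^{-|\Psi|}q^{-|\Psi|}\le\eta^{-2n}q^{-h}$. The $s$ sets $B$ cover the blank inputs, so

$$s\ge(2|\Lambda|)^{-n}\eta^{2n}q^h=\Omega(q^h/\rho^{8n}).\qquad∎$$

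Letting $\rho$ grow, Lemma 1 gives the lower bound $|C|^{h/d-\varepsilon}$ for every $\varepsilon>0$. It remains to construct the cell systems.

**Lemma 2.** *$H$ has an oblivious cell system with $h/d=\chi_f(H)$.*

*Proof.* Let $d$ be a common denominator of the weights in (1). Give each vertex $u$ its own $d\omega_u$ cells, and use two labels. Let $\varphi_u=1$ exactly when all cells of $u$ are blank. An independent set owns at most $d$ cells. Any single nonblank cell makes some $\varphi_u$ zero, so the resistance is the total number of cells, $d\chi_f(H)$. ∎

**Lemma 3.** *For every $\varepsilon>0$, $H$ has a cell system with $h/d\ge\chi(H)-\varepsilon$.*

We use a theorem of Göös [10], since sharpened in [3]. A DNF is *unambiguous* if no input satisfies two of its terms. The theorem states that, for some $\alpha>1$ and arbitrarily large $\tau$, there is an unambiguous DNF of width $w=O(\tau^{1/\alpha})$ with a rejected input whose smallest certificate has size $\tau$. A certificate is a set of variables whose values force rejection. Our labels act as pointers, in the spirit of [1], and the elimination step adapts the halving argument of [25].

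*Proof.* Negate variables so that this rejected input is all zeros, and discard inconsistent terms. Let $P_t$ and $N_t$ be the sets of positive and negative variables of a term $t$. Then:

- Each $P_t$ is nonempty.
- A set certifies the zero input exactly when it meets every $P_t$. So some set $T$ of size $\tau$ meets every $P_t$, and no smaller set does.
- For $t\ne t'$, unambiguity implies that $P_t\cap N_{t'}$ or $P_{t'}\cap N_t$ is nonempty.

The cells are the pairs $(J,i)$, where $J$ is a nonempty independent set of $H$ and $i$ is a variable of the DNF. A *candidate* for a vertex $u$ is a tuple $\kappa=(u,(t_J)_{J\ni u})$, which chooses one term for each independent set containing $u$. The labels are blank and the candidates themselves.

The candidate $\kappa$ *demands* the label $\kappa$ at $(J,i)$ for $i\in P_{t_J}$, and demands blank at $(J,i)$ for $i\in N_{t_J}$. It is *present* if all its demands are met. Let $\varphi_u=1$ exactly when no candidate for $u$ is present. No candidate is present in the all-blank labelling.

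*Resistance.* Let $E$ be a set of fewer than $\chi(H)\tau$ cells. Fewer than $\chi(H)$ independent sets $J$ have $\tau$ or more cells in $E$, so these sets miss some vertex $u$. For each $J\ni u$, we can therefore choose a term $t_J$ such that $\{J\}\times P_{t_J}$ avoids $E$. Label those cells with the resulting candidate, and leave all others blank. This labelling is blank on $E$ and has $\varphi_u=0$. So we may take $h=\chi(H)\tau$.

*Depth.* Fix a nonempty independent set $I$, and query the $\tau$ cells $\{I\}\times T$. Every present candidate for a vertex of $I$ appears among the answers. List the distinct candidates for vertices of $I$ that appear. There are at most $\tau$ of them.

Say that $\kappa'$ *meets* $\kappa$ if $\kappa'$ demands its own label at a cell $(I,i)$ where $\kappa$ also makes a demand. Of any two listed candidates, one meets the other. If their terms at $I$ coincide, this holds because $P_t\ne\emptyset$. Otherwise it follows from unambiguity.

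Suppose the list has $\ell\ge2$ members. Some $\kappa$ is met by at least $(\ell-1)/2$ others. It makes at most $w$ demands at cells $(I,i)$. At one of these cells, at least $(\ell-1)/(2w)$ other candidates demand their own labels. These demands and that of $\kappa$ are pairwise different. Querying the cell therefore shows that at least $(\ell-1)/(2w)$ candidates are absent, and we remove them.

Each such query multiplies $\ell-1$ by at most $1-1/(2w)$. After $\lceil2w\ln\tau\rceil$ queries, at most one candidate remains. We check all its demands with at most $2^kw$ further queries. This determines $\varphi_u$ for every $u\in I$. Hence we may take

$$d=\tau+\lceil2w\ln\tau\rceil+2^kw=(1+o(1))\tau,$$

and $h/d$ tends to $\chi(H)$ as $\tau$ grows. ∎

Lemmas 1 and 3 prove part (a) of Theorem 3, and Lemmas 1 and 2 prove part (b). ∎

### A.6 Proof of Proposition 3

We adapt the usual reduction to the intersection of automata [12, 16], with shares of unequal size. Using (1), divide the $n$ variables of the CNF among the vertices of $H$, giving at most $\lceil n\omega_u/\chi_f(H)\rceil$ to vertex $u$.

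Let $z$ consist of an assignment, followed by the name of one vertex for each clause. Put $f_u(z)=1$ if every clause that names $u$ is satisfied by a literal in the share of $u$. Some $z$ has all $f_u(z)=1$ exactly when the CNF is satisfiable.

Use the causal model of A.5, with outcome set $\{Y_u\}_u$. Its conflict graph is still $H$. After reading $x$, an automaton needs to store only the shares of $I(x)$ and $k$ flags. These shares have at most $n/\chi_f(H)+k$ bits in total. This gives an ordered circuit of size $O((n+m)2^{n/\chi_f(H)})$ with $O(n+m)$-bit parameters. Since $\chi_f(H)\ge2$, it can be built in time $2^{n/2}\mathrm{poly}(n,m)$.

By (6), the probability that all $Y_u=1$ under the intervention $X=0$ is at least $4^{-k}/M$ if the CNF is satisfiable. Otherwise it is at most $4^{-k}/M^2$. Assuming without loss of generality that $\varepsilon<1$, the supposed algorithm distinguishes these cases in time $2^{(1-\varepsilon/\chi_f(H))n}\mathrm{poly}(n,m)$. ∎
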